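# Greedy Task Orderings and the Block Kaczmarz Algorithm: Sharp Last-Iterate Rates and the Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate of continual linear regression when the learner always trains next on the task whose solution set is farthest away. The bound previously stated for this ordering is $O(k^{-1/3})$ after $k$ steps, with no matching lower bound. For $T$ tasks in any Hilbert space we prove the bound $26\,k^{-1/2-1/(2T-2)}$. Conversely, for every large fixed $T$ we construct tasks on which both the loss and the forgetting are at least of order $k^{-1/2-O(\sqrt{\log T/T})}$. The optimal exponent therefore exceeds $1/2$ for every $T$ and tends to $1/2$ as $T$ grows. When the number of tasks is unrestricted and the step size is $\lambda\in(0,2)$, the worst-case loss is $\Theta(k^{-1+\lambda/2})$.

## 1 Introduction

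A learner that is trained on one task at a time can lose what it learned earlier, and how much it loses depends on the order of the tasks. In the standard linear model of this phenomenon [1], training on a task projects the parameter vector onto that task's solution set. Continual learning is then the block Kaczmarz algorithm, and the quantity of interest is the error of its last iterate.

Orderings that ignore the current model are well understood. Cycling through $T$ tasks gives error $O(T^3/k)$ after $k$ steps forming complete passes [2]. For random orderings, the bounds $k^{-1/2}$ [3] and $k^{-3/4}$ [4] were followed by the rate $1/k$ for randomized Kaczmarz [5] and by near-optimal bounds for general tasks [6].

The natural adaptive alternative is the maximal-distance rule, which goes back to Agmon [7] and Motzkin and Schoenberg [8]. Tsipory et al. [9] asked whether such greedy orderings are better than random ones. They proved a dimension-free bound $O(k^{-1/3})$ when tasks may be repeated, and the true rate remained open.

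One can already do better by observing that the greedy update is the subgradient method with Polyak's step size, applied to the largest distance to a solution set. A theorem of Zamani and Glineur [10] on that method then gives $O(k^{-1/2})$. This leaves the question open for a fixed collection of tasks that is revisited many times. Their bound does not involve $T$, and their extremal example uses a new affine piece at every step.

Our results are the following.

- **A faster rate for every number of tasks.** With $T$ tasks, the greedy ordering has error at most $26\,k^{-T/(2T-2)}$ in any dimension. This gives the optimal order $1/k$ for two tasks and $k^{-3/4}$ for three.

- **The sharp dependence on the step size.** With step size $\lambda\in(0,2)$ and no restriction on $T$, the worst-case loss has order exactly $k^{-1+\lambda/2}$.

- **Optimality of the exponent $1/2$ for boundedly many tasks.** For every $\varepsilon>0$, a fixed number $O(\varepsilon^{-2}\log(1/\varepsilon))$ of tasks in dimension $O_\varepsilon(\log k)$ can force loss and forgetting of order $k^{-1/2-\varepsilon}$. Thus no exponent above $1/2$ is valid for all $T$, even if the constant may depend on $T$. In the worst case, the greedy ordering is polynomially slower than the cyclic one.

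### 1.1 Organization

Section 2 sets up the model and proves the upper bound for $T$ tasks. Section 3 treats general step sizes. Section 4 describes a stationary sequence with prescribed Kaczmarz coefficients, and Section 5 uses it to prove the lower bound for boundedly many tasks. An elementary verification is deferred to the Appendix.

## 2 The Last-Iterate Bound of the Greedy Kaczmarz Algorithm

Let $\mathcal H$ be a real Hilbert space. A task is a pair $(X_m,y_m)$, $1\le m\le T$, where $X_m$ is a bounded operator from $\mathcal H$ to a Hilbert space containing $y_m$.

**Assumption 2.1.** We have $\|X_m\|\le1$ for all $m$, and some $w^*\in\mathcal H$ satisfies $X_mw^*=y_m$ for all $m$.

Let $P_m$ be the orthogonal projection onto $(\ker X_m)^\perp$, and write $r_t=w_t-w^*$ for the error of the $t$-th iterate. The distance from $w_t$ to the solution set of task $m$ is $\|P_mr_t\|$.

**Definition 2.2 (Greedy ordering).** The greedy Kaczmarz algorithm with step size $\lambda\in(0,2)$ is
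$$
\tau(t)\in\arg\max_m\|P_mr_{t-1}\|,\qquad r_t=(I-\lambda P_{\tau(t)})\,r_{t-1}.
$$
Its *loss* and its *forgetting* after $k$ steps are
$$
\mathcal L_k=\frac1T\sum_{m=1}^T\|X_mw_k-y_m\|^2,\qquad
\mathcal F_k=\frac1k\sum_{t=1}^k\|X_{\tau(t)}w_k-y_{\tau(t)}\|^2 .
$$

Training each task to convergence corresponds to $\lambda=1$. By Assumption 2.1, both $\mathcal L_k$ and $\mathcal F_k$ are at most
$$
D_k:=\max_m\|P_mr_k\|^2 .
$$

**Theorem 2.3.** *Let $\lambda=1$ and $T\ge2$. For every $k\ge1$ and every way of breaking ties,*
$$
D_k\le 26\,\|w_0-w^*\|^2\,k^{-T/(2T-2)}.
$$

The proof uses the weighted auxiliary sequence of Zamani and Glineur [10, 11]. To gain over the exponent $1/2$, we add a potential that records which task each earlier iterate solved exactly.

Given $h_1,\dots,h_k>1$, put $v_0=1$ and $v_t=v_{t-1}h_t/(h_t-1)$. Define
$$
a_t=\|P_{\tau(t)}r_{t-1}\|,\qquad x_t=(v_t-v_{t-1})a_t,\qquad S_t=\sum_{s=1}^tx_s,
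$$
$$
z_t=v_tr_t-\sum_{s=1}^t(v_s-v_{s-1})r_{s-1},\qquad
U_t=\sum_{s=1}^{t-1}(v_s-v_{s-1})\|P_{\tau(t)}r_{s-1}\|.
$$
The greedy rule gives $U_t\le S_{t-1}$. Also $\log v_k\ge\sum_{t=1}^k1/h_t$.

**Lemma 2.4.** *For every $\lambda\in(0,2)$ and $1\le t\le k$,*
$$
\|z_t\|^2-\|z_{t-1}\|^2\le-\lambda h_t\big((2-\lambda)h_t-2\big)x_t^2+2\lambda h_tx_tU_t, \tag{1}
$$
$$
v_k\sqrt{D_k}\le\|z_k\|+S_k. \tag{2}
$$

*Proof.* Let $u_t=P_{\tau(t)}r_{t-1}$. Then $z_t=z_{t-1}-\lambda v_tu_t$, and Cauchy–Schwarz gives
$$
\langle z_{t-1},u_t\rangle\ge a_t(v_{t-1}a_t-U_t).
$$
Expanding $\|z_t\|^2$ and using $v_ta_t=h_tx_t$ and $v_{t-1}a_t=(h_t-1)x_t$ yields (1). For (2), apply $P_m$ to the definition of $z_k$ and use $\|P_mr_{s-1}\|\le a_s$. ∎

*Proof of Theorem 2.3.* Suppose first that $P_{\tau(0)}r_0=0$ for some index $\tau(0)$. We may assume that all $a_t>0$, since otherwise $D_k=0$. Then $\tau(t)\ne\tau(t-1)$ for every $t\ge1$.

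**Step 1. The potential.** Put $\beta=1-1/T\in[\frac12,1)$. For $0\le t\le k$ let
$$
h_t=26+4\beta(k-t),\qquad c_t=\beta h_t-11,
$$
$$
N_m(t)=\sum_{s=1}^tx_s\Big(\mathbf 1_{\{\tau(s-1)=m\}}-\frac1T\Big),\qquad Q_t=\sum_{m=1}^TN_m(t)^2 .
$$
We have $\sum_mN_m(t)=0$ and $-S_t/T\le N_m(t)\le\beta S_t$. Since $P_{\tau(s-1)}r_{s-1}=0$,
$$
U_t\le\sum_{s<t}x_s\mathbf 1_{\{\tau(s-1)\ne\tau(t)\}}=\beta S_{t-1}-N_{\tau(t)}(t-1). \tag{3}
$$
Define
$$
\Psi_t=\|z_t\|^2+c_tS_t^2+h_tQ_t+4\beta S_tN_{\tau(t)}(t).
$$

**Step 2. The potential does not increase.** Fix $t\ge1$. Write $h,c,x$ for the values at time $t$, and $S,Q$ for the values at time $t-1$. Put
$$
N=N_{\tau(t)}(t-1),\qquad N'=N_{\tau(t-1)}(t-1),\qquad \delta=N'-N .
$$
Then $Q_t=Q+2xN'+\beta x^2$ and $N_{\tau(t)}(t)=N-x/T$. By (1) and (3),
$$
\begin{aligned}
\Psi_t-\Psi_{t-1}\le{}&-h(h-2)x^2+2hx(\beta S-N)+c(2xS+x^2)-4\beta^2S^2\\
&+h(2xN'+\beta x^2)-4\beta Q+4\beta\big[(S+x)(N-x/T)-SN'\big].
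\end{aligned}
$$
The last term is at most $-4\beta S\delta+4xS$. Because $\tau(t)\ne\tau(t-1)$, we have $\delta^2\le2Q\le4\beta Q$.

Let $R=2\beta S+\delta$. Since $\delta\le S$, we have $R\le3S$. Collecting terms and using $c\le h$ gives
$$
\begin{aligned}
\Psi_t-\Psi_{t-1}&\le-(h^2-4h)x^2+2hxR-18xS-R^2\\
&\le-\big((h-3)x-R\big)^2\le0 .
\end{aligned}
$$
The second line uses $h^2-4h\ge(h-3)^2$ and $18xS\ge6xR$.

**Step 3. Combining the bounds.** We have $\Psi_0=\|r_0\|^2$. Since $c_k\ge2$ and $4\beta/T\le1$, we also have $\Psi_k\ge\|z_k\|^2+S_k^2$. Hence (2) gives $v_k^2D_k\le2\|r_0\|^2$. Moreover,
$$
\log v_k\ge\sum_{j=0}^{k-1}\frac1{26+4\beta j}\ge\frac1{4\beta}\log\Big(1+\frac k{13}\Big).
$$
Thus $D_k\le2\|r_0\|^2(1+k/13)^{-\gamma}$, where $\gamma=1/(2\beta)=T/(2T-2)\le1$. This is trivially true for $k=0$ as well.

For an arbitrary starting point, apply this bound to the $k-1$ steps that start at $r_1$. Since $P_{\tau(1)}r_1=0$ and $\|r_1\|\le\|r_0\|$,
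$$
D_k\le2\|r_0\|^2\Big(\frac{k+12}{13}\Big)^{-\gamma}\le26\|r_0\|^2k^{-\gamma}.\qquad∎
$$

## 3 Greedy Kaczmarz with Step Size $\lambda\in(0,2)$

We next allow any number of tasks and any constant step size. The exponent $1-\lambda/2$ below also appears in the upper bound of Attia et al. [3] for stochastic gradient descent. For the greedy ordering it is exact.

The case $\lambda=1$ is in essence the result of [10], and the example below is a version of theirs. We check that it remains greedy for two-sided linear constraints and for every $\lambda$.

**Theorem 3.1.** *Let $\lambda\in(0,2)$ and $k\ge1$. Every collection of tasks satisfies*
$$
D_k\le\frac4\lambda\,\|w_0-w^*\|^2\,k^{-1+\lambda/2}.
$$
*Conversely, there are $2k$ rank-one tasks in $\mathbb R^{k+1}$, with $\|w_0-w^*\|=1$, on which the greedy ordering with ties broken by smallest index has*
$$
\mathcal L_k\ge10^{-3}\,k^{-1+\lambda/2}.
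$$

### 3.1 Proof of the upper bound

Let $b=4/(2-\lambda)$ and $h_t=b(k-t+2)$, and put $\Phi_t=\|z_t\|^2+\lambda(h_t-b)S_t^2$. With $h=h_t$, $x=x_t$ and $S=S_{t-1}$, inequality (1) gives
$$
\frac{\Phi_t-\Phi_{t-1}}\lambda\le-\Big(\frac{4h^2}b-3h+b\Big)x^2+2(2h-b)xS-bS^2 .
$$
This is nonpositive because $(2h-b)^2\le4h^2-3bh+b^2$. By (2) and Cauchy–Schwarz,
$$
v_k^2D_k\le\Big(1+\frac1{\lambda b}\Big)\Phi_k\le\frac2\lambda\|r_0\|^2 .
$$
Finally, $\log v_k\ge b^{-1}\log(k/2)$, so $v_k^{-2}\le2k^{-1+\lambda/2}$. ∎

### 3.2 Proof of the lower bound

Let $\xi_0,\dots,\xi_k$ be an orthonormal basis, and take $r_0=\xi_0$. For $1\le t\le k$ put
$$
\nu_t=\frac1{2(k-t)+1},\qquad \zeta_1=\frac{2k}{2k+1},\qquad \zeta_{t+1}=(1-\nu_t^2)\zeta_t .
$$
For $1\le t\le k+1$, task $t$ consists of the single row
$$
d_t=\frac{\xi_0}{\sqrt{2k+1}}-\sum_{1\le s<t}\nu_s\sqrt{\zeta_s}\,\xi_s+\sqrt{\zeta_t}\,\xi_t .
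$$
The last term is absent for $t=k+1$, since $\zeta_{k+1}=0$. The remaining tasks are copies of task $k+1$, so that it occurs $k$ times.

The $d_t$ are unit vectors, and $\langle d_s,d_t\rangle=-g_s$ for $s<t$, where
$$
1+g_s=(1+\nu_s)\zeta_s=\prod_{i=k+1-s}^k\frac{4i^2}{4i^2-1}.
$$
The product formula follows by induction on $s$. In particular, $g_s$ increases with $s$, and $0<g_s\le\nu_s$.

Process tasks $1,\dots,k$ in order. Set $a_1=(2k+1)^{-1/2}$ and $a_{t+1}=(1+\lambda g_t)a_t$. By induction, $\langle r_t,d_s\rangle=a_{t+1}$ for all $s>t$. For $s\le t$,
$$
\langle r_t,d_s\rangle=(1-\lambda)a_s+\lambda g_s\sum_{s<l\le t}a_l .
$$
The second term lies between $0$ and $\sum_{s<l\le t}\lambda g_la_l=a_{t+1}-a_{s+1}$. Hence $|\langle r_t,d_s\rangle|<a_{t+1}$, and this order is the greedy one.

It remains to estimate $a_{k+1}$. We have
$$
\sum_sg_s\ge\sum_{i=1}^ki\log\frac{4i^2}{4i^2-1}\ge\frac14\log k,\qquad \sum_sg_s^2\le\frac{\pi^2}8 .
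$$
Using $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we obtain $a_{k+1}^2\ge\frac13e^{-5}k^{-1+\lambda/2}$. The claim follows from $\mathcal L_k\ge a_{k+1}^2/2$. ∎

## 4 A Stationary Sequence with Prescribed Kaczmarz Coefficients

The preceding example never repeats a task. To work with boundedly many tasks, we will use long phases in which two nearly parallel constraints alternate. Such a phase acts like a single relaxed projection with a small step size $\kappa$. This section chooses the directions of these projections.

Let $(e_i)$ be unit vectors with $\langle e_i,e_{i+h}\rangle=c_h$, and consider
$$
r^{(i)}=r^{(i-1)}-\kappa\rho_ie_i,\qquad \rho_i=\langle r^{(i-1)},e_i\rangle .
$$
We use the generating-function description of this iteration, due to Kwapień and Mycielski [12] for $\kappa=1$ and to Jeong, Jorgensen, Kwon and Song [13] for relaxed steps:
$$
\sum_{i\ge1}\rho_iz^i=\frac{\sum_{i\ge1}\langle r^{(0)},e_i\rangle z^i}{1-\kappa+\kappa F(z)},\qquad F(z)=1+\sum_{h\ge1}c_hz^h .
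$$
If the denominator factors as $(1-qz)\sum_hb_hz^h$ and $\langle r^{(0)},e_i\rangle=qb_{i-1}$, then $\rho_i=q^i$. The next lemma provides such a factorization with finite correlation range and a positive spectral density.

Fix $0<\kappa\le1/100$ and put
$$
p=1-\kappa^2,\qquad q=1-\big(\tfrac12+5\kappa\big)\kappa^2,\qquad M=\big\lceil4\kappa^{-2}\log(1/\kappa)\big\rceil .
$$
These parameters satisfy
$$
p^M\le\kappa^4,\qquad M\le\kappa^{-3},\qquad \frac qp\le1+\kappa^2,\qquad \frac pq\le1-0.45\kappa^2,\qquad q\ge p^{1/2+5\kappa}. \tag{4}
$$

**Lemma 4.1.** *There are numbers $(b_h)_{h\ge0}$, with $b_0=1$ and $b_h=0$ for $h\ge M$, such that the following hold with $c_h=(b_h-qb_{h-1})/\kappa$ for $h\ge1$.*

1. *$0\le b_h\le(2-8\kappa)p^h$ for all $h\ge0$.*
2. *$1+2\sum_{h\ge1}c_h\cos h\omega\ge\frac14$ for all real $\omega$. In particular, $|c_h|\le1$.*
3. *$\big|1-\kappa-\kappa\sum_{l=1}^hc_lq^l\big|\le1-\kappa$ for all $h\ge0$.*

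The proof is in the Appendix. Part 1 will control the directions not yet used, and part 3 those already used. A factor close to $2$ is allowed in part 1 because a waiting pair of constraints can split its residual equally between its two members. This factor produces the exponent $1/2$.

## 5 Slow Convergence with a Bounded Number of Tasks

Self-similar examples are known for a different question about greedy methods, the approximation rate of matching pursuit [14]. Producing a prescribed slow motion by long alternations among a few subspaces is an idea from divergence examples for products of projections [15]. There the order may be chosen freely. Here the greedy rule must itself select every step.

**Theorem 5.1.** *Let $\lambda=1$, $0<\kappa\le1/100$ and $T\ge20\lceil4\kappa^{-2}\log(1/\kappa)\rceil$. There is $c=c(\kappa,T)>0$ with the following property. For every sufficiently large $k$ there are $T$ tasks in dimension $O_\kappa(\log k)$, with $\|w_0-w^*\|=1$, such that each of the first $k$ greedy choices is unique and*
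$$
\min\{\mathcal L_k,\mathcal F_k\}\ge c\,k^{-1/2-5\kappa}.
$$

Let $\gamma_T$ be the supremum of all $\gamma$ for which, with $\lambda=1$, a bound $\mathcal L_k\le C(T,\gamma)\|w_0-w^*\|^2k^{-\gamma}$ holds for all $k$ and all collections of $T$ tasks.

**Corollary 5.2.** *For all sufficiently large $T$,*
$$
\frac12+\frac1{2T-2}\le\gamma_T\le\frac12+35\sqrt{\frac{\log T}T}.
$$
*The same holds with forgetting in place of loss.*

*Proof.* The left inequality is Theorem 2.3. For the right one, take $\kappa=7\sqrt{\log T/T}$ in Theorem 5.1. For large $T$ we have $\kappa\le1/100$ and $20M\le20+40T/49\le T$. ∎

*Proof of Theorem 5.1.* Put $K=10M$. We construct $2K$ tasks and take any remaining tasks to be zero. The initial error is normalized at the end.

**Step 1. Scales and tasks.** Let $\eta_*>0$ be a small constant depending only on $\kappa$. Throughout, $o(1)$ denotes a quantity that tends to $0$ as $\eta_*\to0$ with $\kappa$ fixed, uniformly in $k$ and in all indices.

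Put $\Lambda=-\log(1-\kappa)$. Let $n$ be the largest integer with $n\equiv1\pmod K$ and
$$
2\Lambda\eta_*^{-2}\sum_{h=0}^{n-1}p^{-2h}\le k .
$$
Choose $\eta_n\le\eta_*$ so that equality holds with $\eta_n$ in place of $\eta_*$. By the maximality of $n$, and for $\eta_*$ small,
$$
\eta_n^2\ge\eta_*^2p^{2K}(1-p^2),\qquad p^{-2(n-1)}\le k. \tag{5}
$$
For $0\le i\le n$ set
$$
\eta_i=\eta_np^{n-i},\qquad \rho_i=q^i,\qquad \alpha_i=\eta_i\rho_i .
$$
The $\alpha_i$ increase with ratio $q/p$. Rounding up partial sums gives integers $L_1,\dots,L_n$ with
$$
|L_i-\Lambda\eta_i^{-2}|<1,\qquad 2\sum_iL_i\in\{k,k+1\}.
$$

We use $n$ planes. Plane $j$ has an orthonormal basis $e_j,f_j$ and contains the unit vector $g_j=\eta_je_j+\sqrt{1-\eta_j^2}\,f_j$. The coordinates of an error vector $r$ in this plane are
$$
s_j=\langle r,e_j\rangle,\qquad A_j=\langle r,f_j\rangle,\qquad B_j=\langle r,g_j\rangle=\eta_js_j+\sqrt{1-\eta_j^2}\,A_j .
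$$
Planes whose indices differ by more than $M$ will be orthogonal.

The *class* of plane $j$ is $j\bmod K$. Each class gives two tasks. The operator of its *A-task* is the projection onto the span of the $f_j$ in the class, and that of its *B-task* is the projection onto the span of the $g_j$. Thus an A-step subtracts $\sum A_jf_j$ from $r$, and a B-step subtracts $\sum B_jg_j$, with both sums taken over the class.

The intended schedule has $n$ phases. Phase $i$ consists of $2L_i$ steps B, A, B, A, … of the class of $i$, and ends at the error $r^{(i)}$. The evolution of the coordinates depends only on their initial values and on the inner products between planes. We specify these numbers first and show in Step 5 that they come from actual vectors.

**Step 2. One phase in its own plane.** We will arrange that phase $i$ starts with $s_i=\rho_i$ and $B_i=\theta_i$, where
$$
(1-2\kappa)\alpha_{i-1}\le\theta_i\le\alpha_{i-1}. \tag{6}
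$$
The planes of one class are mutually orthogonal, so within a phase each evolves by alternating projections between two lines.

The first step changes $s_i$ to $\rho_i'=\rho_i-\eta_i\theta_i=(1-o(1))\rho_i$. Each later B-step multiplies $s_i$ by $1-\eta_i^2$, and A-steps leave it unchanged. The multiple of $e_i$ subtracted during the phase therefore increases from $0$ to
$$
\sigma_i=\rho_i-\rho_i'(1-\eta_i^2)^{L_i-1}=(\kappa+o(1))\rho_i .
$$
After $l$ steps, $1\le l\le2L_i$, one of $A_i,B_i$ is zero and the other has modulus
$$
d_l=\rho_i'\eta_i(1-\eta_i^2)^{(l-2)/2}.
$$
In particular,
$$
d_l\ge d_{2L_i}=(1-\kappa+o(1))\alpha_i,\qquad d_l^2-d_{l+1}^2\ge0.9\,\eta_i^2\alpha_i^2\quad(l<2L_i). \tag{7}
$$

**Step 3. The inner products.** For $0\le i<j\le n$ we prescribe
$$
s_j(r^{(i)})=\rho_{i+1}b_{j-i-1},\qquad
B_j(r^{(i)})=\begin{cases}\theta_{i+1},&j=i+1,\\[1mm] \tfrac12\eta_js_j(r^{(i)}),&j\ge i+2.\end{cases} \tag{8}
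$$
These values determine $A_j(r^{(i)})$. With $\theta_1=(1-\kappa)\alpha_0$, the case $i=0$ gives the initial coordinates. For $1\le i<j$ and $v$ in plane $j$, define
$$
\langle f_i,v\rangle=0,\qquad
\langle e_i,v\rangle=\frac{\langle r^{(i-1)},v\rangle-\langle r^{(i)},v\rangle}{\sigma_i}, \tag{9}
$$
using the prescribed values on the right. These inner products vanish for $j>i+M$, as required.

Suppose that (8) holds at the start of phase $i$. The planes $j>i+M$ have zero coordinates, so the phase moves $r$ only in the planes $i,i-K,i-2K,\dots$. Among the basis vectors of those planes, only $e_i$ can have a nonzero inner product with a plane $j>i$. Hence the coordinates in each plane $j>i$ move along the segment between their prescribed values at $r^{(i-1)}$ and $r^{(i)}$. In particular, (8) holds at the end of the phase.

We still have to choose $\theta_{i+1}$. After $l\ge1$ steps of phase $i$, put
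$$
\Delta_l^2=\sum_{j\le i,\ j\equiv i}(A_j^2+B_j^2),\qquad R_l=\sum_{j\le i,\ j\equiv i+1}B_j^2,
$$
with congruences modulo $K$. Thus $\Delta_l$ is the distance to the task of the current pair that was not just used. For $i<n$ define $\theta_{i+1}>0$ by
$$
\theta_{i+1}^2+R_{2L_i}=\Delta_{2L_i}^2+\tfrac14\eta_i^2\alpha_i^2. \tag{10}
$$
This definition is not circular. The numbers $\Delta_l$ and $R_l$ involve only planes up to $i$, and their mutual inner products depend only on $\theta_1,\dots,\theta_i$. Step 4 shows, by induction on $i$, that (10) has a solution satisfying (6).

We record some consequences of (6), (8) and (9). By Lemma 4.1(1), $\eta_js_j(r^{(i)})\le(2-8\kappa)\alpha_{i+1}$. Together with (4), this shows that at $r^{(i)}$
$$
|A_j|\le(1-3\kappa)\alpha_i\quad(j\ge i+1),\qquad 0\le B_j\le(1-3\kappa)\alpha_i\quad(j\ge i+2). \tag{11}
$$
For $i\ge1$, the same bounds hold throughout phase $i$ by convexity. During that phase $B_{i+1}$ is nonnegative and increases to $\theta_{i+1}$. Finally, for $j>i$,
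$$
\langle e_i,e_j\rangle=c_{j-i}+o(1),\qquad |\langle e_i,f_j\rangle|,\ |\langle e_i,g_j\rangle|\le3\eta_i/\kappa. \tag{12}
$$

**Step 4. Planes whose phase is over.** We claim that, from the end of phase $j$ onward,
$$
|A_j|,\ |B_j|\le(1-\kappa+2\kappa^3)\alpha_j. \tag{13}
$$
It holds at the end of phase $j$ by (7). We argue by induction on time, assuming (13) for all finished planes at all earlier states.

Call the motion along $e_l$ after phase $l$ *secondary*. Each later B-step of the class of $l$ contributes at most $\eta_l\alpha_l=\eta_l^2\rho_l$ to it. The number of these steps is at most
$$
\sum_{m\ge1}L_{l+mK}\le2\kappa\eta_l^{-2}\sum_{m\ge1}p^{2mK}\le\eta_l^{-2}p^{2K}.
$$
So the secondary motion along $e_l$ has total variation at most $p^{2K}\rho_l$.

Once phase $j$ has begun, $A_j$ changes only through steps of its own class and through secondary motion along $e_l$ with $j-M\le l<j$. By (4) and (12), the second source contributes in total at most
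$$
3M\kappa^{-1}p^{2K}\alpha_j\le\kappa^3\alpha_j. \tag{14}
$$

At the end of phase $j$ we have $s_j=(1-\kappa+o(1))\rho_j$. Its later changes have three sources.

- *Motion along $e_l$ during phase $l$, for $j<l\le j+M$.* After $h$ complete phases, this alone would give
$$
s_j=\Big(1-\kappa-\kappa\sum_{m=1}^hc_mq^m+o(1)\Big)\rho_j .
$$
Within a phase it interpolates between consecutive such values. By Lemma 4.1(3), it leaves $|s_j|\le(1-\kappa+o(1))\rho_j$.

- *Secondary motion along $e_l$, for $|l-j|\le M$.* This contributes at most $2(2M+1)p^{2K}q^{-M}\rho_j\le\kappa^4\rho_j$.

- *Motion along $f_l$, for $j<l\le j+M$.* There is none before phase $l$, at whose start $|A_l|\le\alpha_l$. At the current state $|A_l|\le2\alpha_l$, by Step 2 or by (13) at the preceding state together with (14). By (14), the net multiple of $f_l$ subtracted so far is therefore at most $4\alpha_l$ in modulus. This source contributes $o(1)\rho_j$.

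Hence $|s_j|\le(1-\kappa+\kappa^3)\rho_j$. If the last step was a B-step of the class of $j$, then $B_j=0$ and $|A_j|=(1+o(1))\eta_j|s_j|$. Otherwise the most recent step of that class was an A-step, so (14) gives $|A_j|\le\kappa^3\alpha_j$, while $|B_j|\le\eta_j|s_j|+|A_j|$. In both cases (13) follows.

During phase $i$, call plane $j$ *remote* if $j\le i-9M$. By (4) and the definition of $M$, we have $(p/q)^{9M}\le\kappa^{16}$. Thus the remote planes of any one class satisfy
$$
\sum_j\alpha_j^2\le2\kappa^{32}\alpha_i^2. \tag{15}
$$
All planes occurring in $R_l$ or in $\Delta_l^2-d_l^2$ are remote. By (7), (10), (13) and (15),
$$
\big|\theta_{i+1}^2/\alpha_i^2-(1-\kappa)^2\big|\le2\kappa^{32}+o(1).
$$
This proves (6) for $i+1$ and completes the construction of the inner products.

**Step 5. Realization in Euclidean space.** Let $G$ be the $n\times n$ Toeplitz matrix with diagonal $1$ and off-diagonal entries $c_{|i-j|}$. Lemma 4.1(2) gives $G\succeq\frac14I$.

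By (9) and (12), the prescribed Gram matrix of $e_1,\dots,e_n,f_1,\dots,f_n$ differs from $G\oplus I$ in $O(M)$ entries per row, each by $o(1)$. It is therefore at least $\frac15I$, and it is the Gram matrix of a basis of $\mathbb R^{2n}$.

The initial coordinates now determine a vector $r^{(0)}$. At most $2M$ of its inner products with the basis are nonzero, and each has modulus at most $2$. Hence
$$
\|r^{(0)}\|^2\le40M. \tag{16}
$$

**Step 6. The schedule is greedy.** At $r^{(0)}$, the B-task of class $1$ is at distance $(1-\kappa)\alpha_0$. By (11), every other task is at distance at most $(1-3\kappa)\alpha_0$. So the first choice is correct.

Consider the state after $l$ steps of phase $i$, where $1\le l\le2L_i$. One task of the current pair is at distance $0$, and the other is at distance $\Delta_l\ge d_l$. For $i<n$, call the B-task of the class of $i+1$ the *successor*.

Take any task outside the current pair, other than the successor. Its class has at most one plane $j$ with $i-9M<j\le i+M$.

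- If $j<i$, the relevant coordinate has modulus at most $(1-\kappa-0.4\kappa^2)\alpha_i$, by (4) and (13).
- If $j>i$, it has modulus at most $(1-3\kappa)\alpha_i$, by (11).

The other planes of the class are remote or have zero coordinates. By (15) and (7), the distance to this task is at most $(1-\kappa-0.3\kappa^2)\alpha_i<d_l$.

It remains to treat the successor, whose squared distance is $B_{i+1}^2+R_l$. For $l=2L_i$ this exceeds $\Delta_l^2$ by (10), so phase $i+1$ begins on time.

Now let $l=2L_i-m$ with $m\ge1$. In each plane of the current class, the distance to the other line does not increase after the first step. Hence (7) gives
$$
\Delta_l^2\ge\Delta_{2L_i}^2+0.9\,m\,\eta_i^2\alpha_i^2 .
$$
A coordinate $B_j$ occurring in $R_l$ changes during phase $i$ only through motion along $e_{j-1}$. By (12) and (13), one step changes it by at most $3\eta_i^2\alpha_j/\kappa$. By (15), one step therefore changes $R_l$ by at most $12\kappa^{31}\eta_i^2\alpha_i^2\le\frac14\eta_i^2\alpha_i^2$. Since $0\le B_{i+1}\le\theta_{i+1}$, equation (10) yields
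$$
B_{i+1}^2+R_l\le\Delta_{2L_i}^2+\frac{1+m}4\,\eta_i^2\alpha_i^2<\Delta_l^2 .
$$
So the current pair continues. Every step of the schedule is thus the unique greedy choice.

**Step 7. The final error.** Step $k$ is the last or the next-to-last step of phase $n$. By (7), one task of the class of $n$ is then at distance at least $\alpha_n/2$. Since $n\equiv1\pmod K$, this task was trained in phase $1$, where it occurred
$$
L_1\ge(1-p^2)k/2-1\ge\kappa^2k/4
$$
times, for $k$ large. The task operators are projections, so
$$
\mathcal L_k\ge\frac{\alpha_n^2}{4T},\qquad \mathcal F_k\ge\frac{\kappa^2\alpha_n^2}{16}.
$$
By (4) and (5),
$$
\alpha_n^2=\eta_n^2q^{2n}\ge\eta_*^2p^{2K}(1-p^2)\,q^2\,k^{-1/2-5\kappa},
$$
and the dimension $2n$ is $O_\kappa(\log k)$. By (16), normalizing $r^{(0)}$ costs at most a factor $40M$. ∎

## 6 Conclusion and Future Directions

The worst-case loss of the greedy task ordering has order $k^{-1/2}$, and order $k^{-1+\lambda/2}$ with step size $\lambda$. Fixing the number of tasks always improves the exponent $1/2$, but the improvement vanishes as that number grows. For a large fixed number of tasks, the greedy ordering can therefore be slower than the cyclic one by a factor of almost $\sqrt k$.

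**Discussion and future work.** We have not determined $\gamma_T$ for any individual $T\ge3$. Our bounds place $\gamma_T-\frac12$ between the orders $1/T$ and $\sqrt{\log T/T}$. In the construction, the step length falls by a fraction $\kappa$ within each phase, and the correlations $b_h$ need about $1/\kappa$ phases to build up. Phases with more than two active tasks might reduce these two losses and narrow the gap.

## References

[1] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[2] W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.

[3] A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. *NeurIPS*, 2025.

[4] M. Dereziński and X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.

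[5] M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[6] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[7] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[8] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[9] M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell and D. Soudry. Are greedy task orderings better than random in continual linear regression? *NeurIPS*, 2025.

[10] M. Zamani and F. Glineur. Exact convergence rate of the subgradient method by using Polyak step size. arXiv preprint, 2024.

[11] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv preprint, 2023.

[12] S. Kwapień and J. Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Math.* 148, 2001.

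[13] H. Jeong, P. E. T. Jorgensen, H.-K. Kwon and M.-S. Song. Infinite-dimensional operator/block Kaczmarz algorithms: regret bounds and $\lambda$-effectiveness. arXiv preprint, 2025.

[14] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. *IEEE Trans. Inform. Theory* 71, 2025.

[15] E. Kopecká and V. Müller. A product of three projections. *Studia Math.* 223, 2014.

## Appendix A: The Proof of Lemma 4.1

Let $s=1-\kappa/2$ and $B=2-8\kappa$, so that $s<p<q$. Put
$$
\tilde b_h=Bp^h-(B-1)s^h .
$$
Set $b_h=\tilde b_h$ for $h<M$ and $b_h=0$ otherwise. Then $b_0=1$, and part 1 is immediate.

The untruncated coefficients $\tilde c_h=(\tilde b_h-q\tilde b_{h-1})/\kappa$ satisfy
$$
\kappa\tilde c_h=A_1s^h-A_2p^h,\qquad A_1=\frac{(B-1)(q-s)}s,\qquad A_2=\frac{B(q-p)}p .
$$
By (4), the effect of truncation is bounded by
$$
\sum_{h\ge1}|c_h-\tilde c_h|\le\frac2\kappa\sum_{h\ge M}\tilde b_h\le\frac{4p^M}{\kappa^3}\le4\kappa. \tag{17}
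$$

**Part 2.** Let $\mathsf P_u(\omega)=(1-u^2)/(1-2u\cos\omega+u^2)$ be the Poisson kernel. Then
$$
\kappa\Big(1+2\sum_{h\ge1}\tilde c_h\cos h\omega\Big)=\kappa-A_1+A_2+A_1\mathsf P_s(\omega)-A_2\mathsf P_p(\omega).
$$
We have $(1+s)/s\ge(1+p)/p$ and
$$
(B-1)\frac{q-s}{1-s}\ge(1-8\kappa)(1-2\kappa)\ge1-10\kappa\ge B\,\frac{q-p}{1-p}.
$$
Multiplying these inequalities gives $A_1\mathsf P_s(0)\ge A_2\mathsf P_p(0)$. Since $s<p$, the ratio $\mathsf P_p/\mathsf P_s$ is largest at $\omega=0$, so $A_1\mathsf P_s\ge A_2\mathsf P_p$ everywhere.

As $A_1\le2\kappa/3$, the untruncated density is at least $1/3$. By (17), the truncated density is at least $1/3-8\kappa\ge1/4$. Its mean is $1$, so $|c_h|\le1$.

**Part 3.** Put $W_h=\kappa\sum_{l=1}^hc_lq^l$, and define $\widetilde W_h$ in the same way from $\tilde c_l$. It suffices to prove $0\le W_h\le2(1-\kappa)$. Summing the geometric series gives
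$$
\widetilde W_\infty=q\left[\frac{(B-1)(q-s)}{1-sq}-\frac{B(q-p)}{1-pq}\right].
$$
The first fraction lies between $(1-8\kappa)(1-4\kappa)\ge0.88$ and $1$. The second is at most $0.72$, because $B(q-p)\le\kappa^2$ and $1-pq\ge1.4\kappa^2$. Hence $\widetilde W_\infty\ge0.15$.

The terms $(A_1s^l-A_2p^l)q^l$ change sign at most once, from positive to negative. Therefore $\widetilde W_h\ge0$ for every $h$. Dropping the terms containing $A_2$ shows that $\widetilde W_h\le1$.

For $h<M$ we have $W_h=\widetilde W_h$. For $h\ge M$, (17) gives $|W_h-\widetilde W_\infty|\le4\kappa^2$. In both cases $0\le W_h\le2(1-\kappa)$. ∎
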